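# Causal Path Identification from an Ancestral Scaffold with a Fixed Gene Panel and Pervasive Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation screens supply an ancestral scaffold that orients a gene network in population data. We ask how much unmeasured confounding the scaffold itself can remove when the number of genes is fixed. To every direct, total and path-specific effect we attach an integer ρ, computed by a matrix-completion rank test on the graph of causally unrelated genes. With $q$ confounders acting on all genes, the effect is generically a rational function of the covariance matrix if $q<\rho$, has finitely many possible values if $q=\rho$, and has a continuum of possible values if $q>\rho$. The positive statements hold for all edge coefficients, without sparsity or faithfulness. Below the threshold, two cells per subject give root-$N$ estimation. We also give connectivity conditions for identifying the whole network, with constants that are best possible for all large $q$.

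*Keywords: Latent factors, Matrix completion, Partial orders, Rigidity theory, Structural equation models.*

## 1 Introduction

A perturbation screen indicates which genes can lie upstream of which others, while a cohort study records how those genes vary among people. Park and Li (2026) combine the two. They take an ancestral scaffold from the screen and estimate edge coefficients and path effects in the cohort. The scaffold orients the edges, and a separate surrogate-variable step removes confounding.

Their guarantee for that step needs the number of genes $p$ to grow with the number of subjects $N$. With bounded loadings, their Assumption 5(i) forces $N=O(p\log p)$. A panel for path analysis may stay small as the cohort grows, and their application has 25 genes. The scaffold, however, contains more than an ordering. It declares some pairs of genes unrelated, and the dependence within these pairs carries information about the confounders.

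We therefore ask: *given a scaffold and an effect, how many confounders can be present before the effect ceases to be identifiable?* We determine this number exactly for finite identifiability, and to within one for unique identifiability. It differs between effects. A direct effect can be identifiable when the total effect between the same genes is not, and conversely.

Two lines of earlier work bear on the question. The first concerns structural equation models with latent factors. For one factor, Stanghellini and Wermuth (2005) give sufficient conditions, and Leung, Drton and Hara (2016) give a sufficient condition and a different necessary one. For several factors, the half-trek criterion of Barber et al. (2022) and its extension by Hochsprung et al. (2026) are sufficient for rational identifiability. These two criteria cover more general graphs than ours, but they require $q<p/2$ when every factor acts on every gene. Bekker and ten Berge (1997) treat factor models without causal edges.

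The second line is rigidity theory. Our rank test is that of the symmetric completion matroid (Kalai, 1985; Singer and Cucuringu, 2010). The principle that finiteness in one higher dimension gives uniqueness is known for distances in frameworks (Garamvölgyi, 2023) and for secant varieties (Massarenti and Mella, 2024). We borrow the stress arguments of Connelly (2005) and Garamvölgyi (2023). Because causal coefficients enter the covariance nonlinearly, these arguments leave finitely many competing solutions. We eliminate them using the matrix group of the scaffold, which also underlies the lattice models of Andersson and Perlman (1993).

Section 2 sets up the problem. Section 3 gives the threshold for each effect, with consequences for estimation and clinical outcomes. Section 4 relates the threshold to bottlenecks in the scaffold. Section 5 works through examples, including scaffolds that tolerate $p-o(p)$ confounders, and Section 6 discusses limitations. Proofs are in the Supplementary Materials.

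### 1.1 Notation and preliminaries

A *scaffold* is a partial order $\prec$ on $[p]=\{1,\dots,p\}$, where $i\prec j$ means that $i$ may be an ancestor of $j$. An acyclic system of candidate parent sets gives a scaffold by transitive closure. Two distinct genes are *unrelated* if neither precedes the other. A *chain* is a totally ordered set, and an *antichain* is a set of mutually unrelated genes. A property holds *generically* if it holds outside a proper algebraic subset, hence almost everywhere. The rows of matrices $W$ and $V$ are written as column vectors $w_i$ and $v_i$.

## 2 Problem formulation

### 2.1 Data structure and causal model

After means and measured covariates are removed, a subject's noiseless expression vector $x\in\mathbb R^p$ satisfies
$$x=B^\top x+\Lambda^\top u+\varepsilon,\qquad B_{kj}=0\ \text{ unless }k\prec j.$$
The confounders $u\in\mathbb R^q$ have identity covariance. The noise $\varepsilon$ is uncorrelated with $u$ and has positive diagonal covariance $D$. Cell $c$ reports $x+e_c$, where the errors are centered and independent across cells given the subject.

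This is the model of Park and Li (2026) when each cell-level factor is a subject mean plus an independent fluctuation, as in their simulations. The means join $u$ and the fluctuations join $e_c$, so $q$ counts the factors at both scales.

The covariance between two cells of one subject is
$$\Sigma=A(I+WW^\top)A^\top,\qquad A=(I-B^\top)^{-1}D^{1/2},\qquad W=D^{-1/2}\Lambda^\top. \tag{1}$$
We use $(A,W)$ as the parameter. Here $W$ ranges over $\mathbb R^{p\times q}$, and $A$ ranges over real matrices with positive diagonal and $A_{ji}=0$ unless $i\preceq j$.

### 2.2 Causal estimands

**Definition 1 (Effects).** An *effect* $\theta$ is one of the following functions of $A$. Each comes with a set $Q(\theta)$ of pairs of genes.

| Effect | Value | $Q(\theta)$ |
|---|---|---|
| Direct, $k\prec j$ | $B_{kj}$ | $\{(i,j):k\preceq i\prec j\}$ |
| Total, $k\prec j$ | $T_{kj}=\{(I-B)^{-1}\}_{kj}$ | $\{(k,i):k\prec i\preceq j\}$ |
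| Path-specific, $j_0\prec\dots\prec j_r$ | $\prod_l B_{j_{l-1}j_l}$ | $\bigcup_l Q(B_{j_{l-1}j_l})$ |

The *identified set* of $\theta$ at $(A,W)$ consists of the values $\theta(A')$ over all parameters $(A',W')$ with the same $\Sigma$.

### 2.3 The graph of unrelated genes

Let $H=([p],E)$ be the graph joining unrelated genes. A *motion* of $W$ is a $p\times q$ matrix $V$ such that
$$v_a^\top w_b+w_a^\top v_b=0\qquad\text{for all }ab\in E. \tag{2}$$
It changes the loadings without changing, to first order, their inner products on unrelated pairs.

**Definition 2 (Confounding index).** A pair $(i,j)$, possibly with $i=j$, is *$q$-linked* if, for generic $W\in\mathbb R^{p\times q}$, every motion satisfies $v_i^\top w_j+w_i^\top v_j=0$. The index $\rho(\theta)$ is the largest $q\ge0$ for which all pairs in $Q(\theta)$ are $q$-linked. The index $\rho_*$ is the largest $q$ for which all pairs in $[p]^2$ are $q$-linked.

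Appending a zero column to $V$ shows that a $(q+1)$-linked pair is $q$-linked. Linkedness says that adding one equation to (2) does not raise its rank. Substituting random integers for $W$ therefore computes all the indices in randomized polynomial time, before any cohort data are collected.

## 3 Identification and estimation of causal effects

### 3.1 The threshold for a single effect

**Theorem 1 (Identification threshold).** *Fix a scaffold, an effect $\theta$ and $q\ge1$.*

*(i) If $q<\rho(\theta)$, then for generic $W$ and every $A$, the identified set is a single point. Moreover, there is a real rational function $f$, depending only on the scaffold, $\theta$ and $q$, whose denominator is nonzero at all these $\Sigma$ and which satisfies $f(\Sigma)=\theta(A)$.*

*(ii) If $q=\rho(\theta)$, then for generic $W$ and every $A$, the identified set is finite.*

*(iii) If $q>\rho(\theta)$, then for generic $(A,W)$, the identified set contains an open interval.*

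The exceptional sets in (i) and (ii) do not depend on $A$. This matters because a true network usually omits many edges that the scaffold allows, and a statement about generic $B$ would exclude it. Example 2 shows that (ii) cannot be strengthened to uniqueness.

A gene with fewer than $q$ neighbors in $H$ can be moved alone in (2), so every effect starting or ending at it has index below $q$. In particular, a regulator upstream of the entire panel has index zero for all its effects. The same holds for every effect if the scaffold is replaced by a total ordering.

### 3.2 Estimation and gene–outcome effects

Let $\hat\Sigma$ be the symmetrized sample covariance between the first and second cells of $N$ independent, identically distributed subjects.

**Corollary 1 (Estimation with a fixed panel).** *In the setting of Theorem 1(i), suppose the measurements have finite fourth moments. Then $\sqrt N\{f(\hat\Sigma)-\theta\}$ converges to a centered normal law.*

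This holds even when other parts of the network are unidentified.

A clinical outcome can be added to the scaffold as another node, and Theorem 1 then applies to it. If every gene may affect the outcome, that node is isolated in $H$ and a further restriction is needed. Write $y=\beta^\top x+\gamma^\top u+\varepsilon_y$, with $\varepsilon_y$ uncorrelated with $(x,u)$.

**Corollary 2 (Gene–outcome effects).** *Let $q<\rho_*$, and restrict $\beta$ to have at most $(p-q)/2$ nonzero entries. For every $A$, almost every $W$, and all such $\beta$ and all $\gamma$, the moments $\Sigma$ and $\operatorname{Cov}(x,y)$ determine $B$, $D$, $WW^\top$ and $\beta$. They therefore determine all total and path-specific effects on $y$.*

The use of sparsity here follows the null-treatments argument of Miao et al. (2023).

## 4 Bottlenecks in the scaffold

Two combinatorial quantities control $\rho_*$. The first is the vertex connectivity $\kappa$ of $H$. Unless $H$ is complete, it is the least number of genes whose removal leaves two blocks, one entirely upstream of the other. The second, $\tau$, is the least number of genes whose removal leaves a union of two chains.

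**Theorem 2 (Connectivity conditions).** *There is an absolute constant $c_0$ for which the following hold.*

*(i) Every scaffold satisfies $\rho_*\le\min(\kappa+1,\tau)$.*

*(ii) For $q\ge1$, we have $\rho_*\ge q$ whenever*
$$\kappa\ge\max\Big\{\binom q2,\ c_0\,q\log^2(2q)\Big\}\qquad\text{and}\qquad\tau\ge\binom{q+1}2.$$

*(iii) For each $q\ge2$, some direct effect can have index below $q$ when $\kappa=\binom q2-1$ and $\tau$ is arbitrarily large. The same can happen when $\tau=\binom{q+1}2-1$ and $\kappa$ is arbitrarily large.*

Thus $\rho_*$ tends to infinity exactly when both $\kappa$ and $\tau$ do, and both bounds in (ii) are optimal for all large $q$. For comparison, connectivity $q(q+1)$ gives Euclidean rigidity of general graphs in dimension $q$ (Villányi, 2025), and connectivity of order $q^3$ gives completability of rectangular matrices of rank $q$ (Garamvölgyi et al., 2025). Our proof uses the order structure to reach the exact constants.

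## 5 Examples

**Example 1 (Direct and total effects differ).** For $q=1$, write $v_i=z_iw_i$. Then (2) reads $z_a+z_b=0$ on edges. A pair is therefore 1-linked exactly when both genes lie in nonbipartite components of $H$, or they lie on opposite sides of one bipartite component. For scaffolds, this gives a necessary and sufficient, effectwise form of the odd-cycle condition of Leung et al. (2016).

Take the order generated by $a_1\prec a_2\prec a_3$, $b_1\prec b_2$ and $a_2\prec b_2$. The graph $H$ is connected and bipartite, with the $a$'s on one side. The direct effect of $a_1$ on $b_2$ has index one, while the total effect has index zero. Reversing the order exchanges the two conclusions.

**Example 2 (Two solutions at the threshold).** Let three unrelated genes all precede three other unrelated genes. Then $H$ is two disjoint triangles. Every direct effect has index one, since for $q=2$ either triangle can be rotated alone. For $q=1$, split $W$ into blocks $W_1,W_2$, let $W'$ have blocks $W_1,-W_2$, and put
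$$C=\begin{pmatrix}I&0\\2W_2W_1^\top(I+W_1W_1^\top)^{-1}&I\end{pmatrix}.$$
Then $C(I+W'W'^\top)C^\top=I+WW^\top$. So $(AC,W')$ and $(A,W)$ give the same $\Sigma$, and generically all their direct effects differ.

**Example 3 (Almost as many confounders as genes).** Suppose there is an antichain of size $a\ge q$ with $(a-q)^2\ge a+q$, and every other gene is unrelated to at least $q$ of its members. Under this inequality, the $q$-factor model on $a$ variables has dimension $a(q+1)-\binom q2$ (Drton, Sturmfels and Sullivant, 2007). Hence every motion has the form $v_i=sw_i$ on the antichain, with $s$ skew-symmetric. Equation (2) forces the same form on the other genes, so $\rho_*\ge q$.

For instance, take $o(p)$ regulators, each upstream of $o(p)$ of the remaining genes, and let those remaining genes form an antichain of targets. The network is then uniquely identified with $p-o(p)$ confounders, about twice the range of the half-trek criteria.

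## 6 Discussion

The unrelated pairs of a scaffold determine how much confounding each effect tolerates. Genes outside a pathway are therefore useful members of a panel, and the indices show whether enough of them have been included.

The results have limits. At $q=\rho(\theta)$ we do not decide whether the finite identified set is a single point. We assume that the scaffold is valid, $q$ is known and the loadings are generic. The formula $f$ is shown to exist, but we give no efficient construction of it, and $c_0$ is not optimized.

Theorem 1(iii) concerns the information in $\Sigma$. It rules out consistent estimation in the Gaussian model when the cell errors are independent of the subject and their law does not involve $\Lambda$. Sparsity of $B$, non-Gaussian noise, or loadings learned within subjects may identify more.

## Supplementary Materials

### S1 Proof of Theorem 1

We work over $\mathbb C$, with the Zariski topology, except in part (iii). Let $\mathfrak a$ be the algebra of matrices $C$ with $C_{ji}=0$ unless $i\preceq j$, and let $G$ be its group of invertible elements. Let $\Phi$ be the map (1) on $G\times\mathbb C^{p\times q}$, and let $Y$ be the closure of its image. The map is equivariant: $\Phi(gA,W)=g\Phi(A,W)g^\top$. Put
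$$\mathcal F(W)=\{(C,W'):\Phi(C,W')=I+WW^\top\}.$$
The points with the same covariance as $(A,W)$ are exactly the $(AC,W')$ with $(C,W')\in\mathcal F(W)$.

Every tangent vector at $(A,W)$ can be written as $(A\xi,V-\xi W)$ with $\xi\in\mathfrak a$. Its image under $d\Phi$ is
$$A(\xi+\xi^\top+VW^\top+WV^\top)A^\top. \tag{3}$$

A *stress* of $W$ is a symmetric matrix $\omega$ supported on $E$ with $\omega W=0$. For $i\preceq j$, a *certificate* for $(i,j)$ is a symmetric $\omega$ supported on $E\cup\{ij\}$ with $\omega_{ij}=1$ and $\omega W=0$. By linear duality, $(i,j)$ is $q$-linked exactly when generic $W$ admits a certificate. If $i\prec j$, a certificate satisfies
$$\operatorname{tr}\{\omega(\xi+\xi^\top)\}=2\xi_{ji}\qquad(\xi\in\mathfrak a). \tag{4}$$

Write $Q=Q(\theta)$, and define
$$\mathfrak b=\{C\in\mathfrak a:C_{ji}=0\text{ for all }(i,j)\in Q\},\qquad K=\mathfrak b\cap G.$$

**Lemma S1.** *The space $\mathfrak b$ is an algebra, $K$ is a closed subgroup with Lie algebra $\mathfrak b$, and $\theta(AC)=\theta(A)$ for $C\in K$.*

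*Proof.* If $a\prec b\prec c$ and $(a,c)\in Q$, then $(a,b)\in Q$ or $(b,c)\in Q$, by inspection of Definition 1. So $\mathfrak b$ is closed under products. An inverse is a polynomial in the matrix, so $K$ is a group. Finally,
$$B_{kj}=-(A^{-1})_{jk}/(A^{-1})_{jj},\qquad T_{kj}=A_{jk}/A_{kk}. \tag{5}$$
For each ratio occurring in $\theta$, replacing $A$ by $AC$ multiplies the numerator and denominator by the same number, respectively $C_{jj}^{-1}$ or $C_{kk}$. ∎

**Lemma S2.** *Let $U\subset\mathbb C^{p\times q}$ be dense and open. For generic $W$, the points with $W'\in U$ are dense in $\mathcal F(W)$.*

*Proof.* By the fiber dimension theorem, every component of a fiber of $\Phi$ has dimension at least $\dim G+pq-\dim Y$. A generic fiber meets the proper closed set $G\times U^c$ in a set of smaller dimension, so none of its components lies in that set. This property is invariant under $G$. It therefore holds at $\Phi(I,W)$ for generic $W$. ∎

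**Lemma S3.** *There is a dense open set $U$ such that the following hold for $W\in U$ and $i\preceq j$.*

*(a) If $(i,j)$ is $q$-linked, it has a certificate.*

*(b) If $(i,j)$ is $(q+1)$-linked, it has a certificate that annihilates the common kernel of all stresses of $W$.*

*(c) If $(C,W')\in\mathcal F(W)$ and $W'\in U$, then every stress of $W$ annihilates $CW'$, and every stress of $W'$ annihilates $C^{-1}W$.*

Parts (b) and (c) adapt ideas of Garamvölgyi (2023) and Connelly (2005), respectively.

*Proof.* Part (a) is the duality noted above.

For (b), take $W$ generic. For $t$ in a dense subset of $\mathbb C^p$, the matrix $[W,t]$ has a certificate $\omega_t$. Fix one of these and call it $\omega$. Each $\omega_t-\omega$ is a stress of $W$. If all stresses annihilate $z$, then $t^\top\omega z=t^\top\omega_tz=0$ for a dense set of $t$. Hence $\omega z=0$.

For (c), shrink $U$ so that $\Phi(I,W)$ is a smooth point of $Y$ and $d\Phi$ has rank $\dim Y$ at $(I,W)$. By equivariance, these are nonempty open conditions. The images of $d\Phi$ at $(I,W)$ and $(C,W')$ then both equal the tangent space of $Y$. By (3), a stress $\omega$ of $W$ is trace-orthogonal to the first image. The second contains $VL^\top+LV^\top$ for all $V$, where $L=CW'$. Thus $\omega L=0$. The other assertion follows because $(C^{-1},W)\in\mathcal F(W')$. ∎

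**Proof of (ii).** Take $W$ as in Lemma S2. At a point $(C,W')\in\mathcal F(W)$ with $W'\in U$, a tangent vector to the fiber satisfies
$$\xi+\xi^\top+VW'^\top+W'V^\top=0.$$
Pairing with certificates at $W'$ and using (4) gives $\xi\in\mathfrak b$. So the map $(C,W')\mapsto CK\in G/K$ has zero derivative on a dense open subset of each irreducible component of the fiber. It is constant on each of these finitely many components. Lemma S1 gives the conclusion for every $A$. ∎

**Proof of (i).** *Step 1: the competing cosets do not depend on $W$.* Consider the algebraic set
$$\mathcal R=\{(W,C,W'):(C,W')\in\mathcal F(W)\}.$$
Let $\mathcal R_1,\dots,\mathcal R_r$ be its irreducible components with dense projection to $W$. Each contains points with $W,W'\in U$. To see this, choose a point of $\mathcal R_l$ that lies on no other component and has generic $W$, and apply Lemma S2 near it.

At such a point, differentiate the defining equation along a tangent vector with first components $(\dot W,C\xi)$. With $Z=C^{-1}W$ and $V_0=C^{-1}\dot W$, formula (3) gives
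$$\xi+\xi^\top+VW'^\top+W'V^\top=V_0Z^\top+ZV_0^\top.$$
Every pair in $Q$ is $(q+1)$-linked. By Lemma S3(b,c), it has a certificate at $W'$ that annihilates both $W'$ and $Z$. Pairing with these certificates gives $\xi\in\mathfrak b$. Hence $CK$ is constant on each $\mathcal R_l$.

Let $F\subset G/K$ be the finite set of these constants. There is then a dense open set $U'$ such that
$$\{CK:(C,W')\in\mathcal F(W)\}=F\qquad\text{for all }W\in U'. \tag{6}$$
In particular, $K\in F$.

*Step 2: $F=\{K\}$.* If $(C,W')\in\mathcal F(W)$, left multiplication by $C$ carries $\mathcal F(W')$ onto $\mathcal F(W)$. When $W,W'\in U'$, equation (6) therefore gives $CF=F$.

For $W\in U'$, each coset in $F$ is attained on an entire component of $\mathcal F(W)$. Lemma S2, applied to $U'$, now shows that each coset has a representative $C$ with $CF=F$. Let $S_i$ be the diagonal matrix that changes the sign of coordinate $i$. Since $(S_i,S_iW)\in\mathcal F(W)$, we also have $S_iF=F$.

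The matrix $R=CS_iC^{-1}S_i$ thus permutes the finite set $F$. Hence $R^nK=K$ for some $n\ge1$, so $R^n\in\mathfrak b$. The matrix $R$ lies in $\mathfrak a$ and has unit diagonal, so it is unipotent. Consequently $R=\exp\{n^{-1}\log(R^n)\}$ is a polynomial in $R^n$, and $R\in\mathfrak b$. It follows that $CS_iC^{-1}\in\mathfrak b$. For $(i,j)\in Q$, the $(j,i)$ entry of this matrix is $-2C_{ji}/C_{ii}$, so $C_{ji}=0$. Thus $C\in K$. By Lemma S1, $\theta$ is uniquely determined for all $W\in U'$ and all $A$.

*Step 3: the formula.* The map $(A,W)\mapsto AK$ is constant on generic fibers of $\Phi$. In characteristic zero, it therefore factors as $\varphi\circ\Phi$ for a rational map $\varphi:Y\dashrightarrow G/K$. This map is equivariant, so its domain of definition $Y_0$ is $G$-invariant. Hence $Y_0$ contains $\Phi(A,W)$ for generic $W$ and every $A$.

By Lemma S1 and (5), $\theta$ is a regular function on $G/K$. So there are finitely many polynomials $a_l,b_l$ with $b_l\cdot(\theta\circ\varphi)=a_l$ on $Y_0$, where the $b_l$ have no common zero on $Y_0$. On real symmetric matrices, take
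$$f=\operatorname{Re}\Big(\sum_l a_l\bar b_l\Big)\Big/\sum_l|b_l|^2 .\qquad ∎$$

**Proof of (iii).** Some pair in $Q$ is not $q$-linked. By Cramer's rule, choose a real motion $V$, rational in $W$, that generically changes the inner product of this pair. The matrix $VW^\top+WV^\top$ vanishes on $E$, so there is a unique real $\xi\in\mathfrak a$ with
$$\xi+\xi^\top=-(VW^\top+WV^\top).$$
By (3), the vector $(A\xi,V-\xi W)$ lies in the kernel of $d\Phi$. At a generic point the rank of $d\Phi$ is locally constant, so this vector is tangent to a real curve in the fiber.

Put $M=A^{-1}$. Along that curve, (5) gives
$$\frac{\dot B_{kj}}{B_{kj}}=-\sum_{k\preceq i\prec j}\xi_{ji}\frac{M_{ik}}{M_{jk}},\qquad
\frac{\dot T_{kj}}{T_{kj}}=\sum_{k\prec i\preceq j}\xi_{ik}\frac{A_{ji}}{A_{jk}}.$$
For a path effect, sum the first expression over its edges, which have distinct tails $k$. In each case, $\dot\theta/\theta$ is a linear combination of distinct Laurent monomials in the free entries of $M$ or $A$. The coefficients depend only on $W$, and one is generically nonzero. So $\dot\theta\ne0$ generically, and $\theta$ covers an interval. ∎

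### S2 Proofs of the corollaries

Corollary 1 follows from the central limit theorem for $\hat\Sigma$ and the delta method, since $f$ is smooth at $\Sigma$.

For Corollary 2, let $W$ be generic and let $(AC,W')$ be a real parameter with the same $\Sigma$. Theorem 1(i) determines every entry of $B$, so $C$ is diagonal and positive. With $L=CW'$,
$$C^2-I=WW^\top-LL^\top.$$
All stresses of $W$ annihilate $L$. This holds on a dense subset of $\mathcal F(W)$ by Lemmas S2 and S3(c), and hence on all of it. By Lemma S3(b), the pair $(j,j)$ has a certificate annihilating $W$ and $L$. Pairing with it gives $C_{jj}^2=1$. So $C=I$ and $W'W'^\top=WW^\top$.

Now $\operatorname{Cov}(x,y)=\Sigma\beta+AW\gamma$. Two admissible values of $\beta$ thus differ by a vector in the column space of
$$\Sigma^{-1}AW=A^{-\top}W(I+W^\top W)^{-1}.$$
The difference has at least $q$ zero entries. For almost every $W$, all $q\times q$ minors of $A^{-\top}W$ are nonzero, so the difference vanishes. ∎

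### S3 Proof of Theorem 2

Take real $W$ with algebraically independent entries. Neighbors and edges refer to $H$.

**Proof of (i).** Suppose a set $F$ of at most $q-2$ genes separates $H$. Choose a nonzero skew-symmetric $s$, depending only on the rows in $F$, that annihilates those rows. Put $v_i=sw_i$ on one component of $H-F$ and $v_i=0$ elsewhere. This motion changes the inner products between that component and the others.

Suppose instead that deleting a set $F$ of at most $q-1$ genes leaves two chains. Choose $s=zz^\top\ne0$ in the same way. Put $v_i=sw_i$ on one chain, $v_i=-sw_i$ on the other, and $v_i=0$ on $F$. This motion changes $w_i^\top w_i$ for $i\notin F$. In either case $\rho_*<q$. ∎

**Proof of (iii).** Let $k=\binom q2-1$ and take $n$ large. Take antichains $a_1,\dots,a_n$ and $b_1,\dots,b_n$, with $a_i\prec b_j$ unless $i=j\le k$. Then $\kappa=k$ and $\tau=2n-4$. Some nonzero skew-symmetric $s$, depending only on the $k$ exceptional pairs, satisfies $w_{a_i}^\top sw_{b_i}=0$ for $i\le k$. The motion $v_{a_i}=0$, $v_{b_i}=sw_{b_i}$ shows that $(a_n,b_n)$ is not $q$-linked.

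Next let $k=\binom{q+1}2-1$. Take two mutually unrelated chains of large length $n$. Replace each of $k$ genes in the second by two unrelated copies. Then $\kappa\ge n$ and $\tau=k$. Choose a nonzero symmetric $s$ whose bilinear form vanishes on these $k$ pairs and which depends only on them. Put $v_i=-sw_i$ on the first chain and $v_i=sw_i$ elsewhere. This motion shows that no pair in the first chain is $q$-linked. ∎

Part (ii) needs four lemmas. Fix a motion $V$. For a $q\times q$ matrix $g$, put
$$g^*=-g^\top,\qquad X_g=\{i:v_i=gw_i\},\qquad Z_g=X_g\cup X_{g^*}.$$
Any $q$ rows of $W$ are independent, so (2) gives the following facts.

- **(F1)** A gene with $q$ neighbors in $X_g$ lies in $X_{g^*}$. Thus a gene outside $Z_g$ has at most $2q-2$ neighbors in $Z_g$.
- **(F2)** If $|X_g\cap X_h|\ge q$, then $g=h$.
- **(F3)** If $H$ contains a complete bipartite graph with sides $P_1,P_2$ of size at least $q$, then $P_1\subset X_g$ and $P_2\subset X_{g^*}$ for some $g$.

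For (F3), define $g$ on $q$ genes of $P_1$ and apply (F1) twice.

The first lemma is a variant of the bipartite Dilworth theorem of Fox (2006), proved by a standard expansion argument. Let $\ell(t)=6t(\lceil\log_2t\rceil+2)$.

**Lemma S4.** *If the graph of unrelated pairs of a nonempty finite partial order contains no $K_{t,t}$, then some element lies strictly below all but at most $\ell(t)$ elements.*

*Proof.* We may assume there are more than $\ell(t)$ elements. Put $d=\lceil\log_2t\rceil$, and cut the start of a linear extension into blocks $L_0,\dots,L_d$ of size $6t$. For a set $J$, let $J^+$ be the set of elements above some member of $J$. If $|J|\ge t$, then $J^+$ misses fewer than $t$ of the elements that follow all of $J$ in the extension.

Set $L_d'=L_d$. Given $L_{i+1}'$ of size at least $5t$, choose a maximal $J_0\subset L_i$ with $|J_0|\le2t$ and $|J_0^+\cap L_{i+1}'|\le2|J_0|$. If $|J_0|\ge t$, this intersection would have more than $4t$ elements. So $|J_0|<t$, and $L_i'=L_i\setminus J_0$ has at least $5t$ elements. By maximality, every nonempty $J\subset L_i'$ with $|J|\le t$ satisfies $|J^+\cap L_{i+1}'|>2|J|$.

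Inductively, any element of $L_0'$ is below or equal to at least $\min(2^i,t)$ elements of $L_i'$. It is therefore below all but $t-1$ of the elements after $L_d$. ∎

Put $n_0=2\ell(2q)+80q$.

**Lemma S5.** *Let $J$ be a set of at least $n_0$ genes, each below or equal to at most $2q$ members of $J$. Then $|J\cap X_h|\ge4q$ for some skew-symmetric $h$. The same holds with the order reversed.*

*Proof.* There are fewer than $2q|J|$ comparable pairs in $J$. So the set $J_1$ of members comparable with at most $8q$ others has size at least $\ell(2q)+40q$. By Lemma S4, $J_1$ contains a $K_{2q,2q}$. By (F3), its sides lie in $X_h$ and $X_{h^*}$ for some $h$.

Its $4q$ genes take part in at most $32q^2$ comparable pairs in $J$. So at most $32q$ other members of $J_1$ are comparable with more than $q$ of them. At least $4q$ members remain, each with $q$ neighbors on both sides. These lie in $X_h\cap X_{h^*}$ by (F1), and $h=h^*$ by (F2). ∎

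A *linear forest* is a vertex-disjoint union of paths.

**Lemma S6.** *Let $\mathcal S$ be the space of symmetric, or of skew-symmetric, $q\times q$ matrices. If $s\in\mathcal S$ satisfies $w_a^\top sw_b=0$ on all edges of a linear forest with at least $\dim\mathcal S$ edges, then $s=0$.*

*Proof.* Specializing the rows of $W$ cannot increase the rank of these equations. We may therefore identify endpoints and treat a single path with generic rows $w_0,w_1,\dots$. Let $\mathcal S_n$ be the solution space of the first $n$ equations. It depends only on $w_0,\dots,w_n$. We show that $\mathcal S_n\ne0$ implies $\mathcal S_nw_n\ne0$, so that the next equation lowers the dimension by one.

This is clear for $n=0$. If $n\ge1$ and $\mathcal S_n\ne0$, induction gives independent $s,s'\in\mathcal S_{n-1}$, chosen without reference to $w_n$. Two linear maps whose values are everywhere dependent are proportional or share a one-dimensional range. Within $\mathcal S$, the second case also implies proportionality. Thus $sw_n$ and $s'w_n$ are independent. Some nonzero combination of $s$ and $s'$ lies in $\mathcal S_n$, and it does not annihilate $w_n$. ∎

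**Lemma S7.** *Split the vertices of a $\kappa$-connected graph into two nonempty parts. The crossing edges contain a matching whose size is the minimum of $\kappa$ and the two part sizes. If both parts have size at least $2\kappa/3$, the crossing edges contain a linear forest with $\kappa$ edges.*

*Proof.* A vertex cover of the crossing edges with fewer than $\kappa$ vertices must contain an entire part. König's theorem gives the matching.

It remains to treat a smaller part of size $\kappa-r$, with $1\le r\le\kappa/3$. All its vertices are matched, and each has at least $r+1$ neighbors across the split. We add $r$ edges in turn. Choose a vertex of the smaller part whose component is still a single edge, which is possible because $2(r-1)<\kappa-r$. Join it to a neighbor across the split that is neither its partner nor an end of a previously added edge. Each step preserves a linear forest. ∎

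**Proof of (ii).** Choose $c_0$ so that the hypothesis implies $\kappa>\ell(n_0)$. All degrees are at least $\kappa$, so Lemma S4 gives a $K_{n_0,n_0}$ in $H$. Enlarge each side by all genes lying between two of its members. The sides remain mutually unrelated. Their union $P$ is *convex*, meaning that it contains every gene between two of its members. By (F3), $P\subset Z_g$ for some $g$. We first prove $Z_g=[p]$.

Let $P^\downarrow$ be the set of genes below or equal to a member of $P$. Choose a maximal downward-closed set $S\supset P^\downarrow$ with $S\setminus P^\downarrow\subset Z_g$. Suppose $S\ne[p]$.

*Step 1: genes outside $S$ have few neighbors in $S$.* Let $x$ be minimal in $S^c$. Maximality of $S$ gives $x\notin Z_g$. By (F1), $x$ is above all but at most $2q-2$ members of $P$. By convexity and (F1), any $d\in S\setminus Z_g$ is below all but at most $2q-2$ members of $P$. Since $|P|>4q$, we get $d\prec x$. So all neighbors of $x$ in $S$ lie in $Z_g$.

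Moving upward in $S^c$ can only shrink the set of neighbors in $S$. Hence every gene outside $S$ has at most $2q-2$ neighbors in $S$, all in $Z_g$. In particular, $|S^c|>\kappa-2q$.

*Step 2: the motion just outside $S$ is a rotation.* Lemma S7 gives a crossing matching with at least $n_0+2q$ edges. Let $J\subset S^c$ and $J'\subset S\cap Z_g$ be its sets of ends. Any $x\notin S$ is below or equal to at most $2q-2$ members of $J$, because their partners are neighbors of $x$. Lemma S5 gives a skew-symmetric $h$ for which $J_0=J\cap X_h$ has at least $4q$ members.

A minimal gene of $S^c$ has at least $q$ neighbors in $J_0$, so it lies in $X_h$. It is not in $Z_g$. Therefore $h\notin\{g,g^*\}$, and $|X_h\cap Z_g|\le2q-2$ by (F2).

Let $cx$ be a crossing edge with $c\in S$. Every member of $J_0$ below $x$ is a neighbor of $c$. So at least $2q$ members of $J_0$ are neighbors of $c$ or $x$. By (F1), every crossing edge has an end in $X_h$.

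*Step 3: $g$ is skew-symmetric.* The set $J''=J'\setminus X_h$ has at least $n_0$ members. If $c\in J''$, all its neighbors outside $S$ lie in $X_h$, so there are at most $q-1$ of them. This gives $|S|>\kappa-q$. It also shows that $c$ is above or equal to at most $q-1$ members of $J''$, since their partners are neighbors of $c$.

By Lemma S5, some skew-symmetric $h'$ satisfies $|J''\cap X_{h'}|\ge4q$. Since $J''\subset Z_g$, fact (F2) gives $h'\in\{g,g^*\}$. Thus $g=g^*$ and $Z_g=X_g$.

*Step 4: the two rotations agree.* Every crossing edge $cx$ satisfies $w_c^\top(h-g)w_x=0$. If $x\in X_h$, this is (2). If $c\in X_h$, it follows from $(h-g)w_c=0$ and skew-symmetry. Both $S$ and $S^c$ have at least $2\kappa/3$ members, since $\kappa\ge6q$. Lemmas S7 and S6, with $\kappa\ge\binom q2$, give $h=g$. This contradicts Step 2.

So every gene outside $P^\downarrow$ lies in $Z_g$. Reversing the order gives the same conclusion outside the upward closure of $P$. The two closures intersect in $P$, so $Z_g=[p]$.

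Finally, partition the genes into $X_g$ and its complement, which lies in $X_{g^*}$. Every edge $ab$ within either part satisfies
$$w_a^\top(g+g^\top)w_b=0.$$
Let $r_1,r_2$ be the sizes of the longest chains in the two parts. Then $p-r_1-r_2\ge\tau$. Grouping the genes of each part by height gives $r_1+r_2$ antichains. Each is a clique of $H$ and so has a spanning path. These paths form a linear forest with $p-r_1-r_2\ge\binom{q+1}2$ edges. Lemma S6 gives $g+g^\top=0$. Hence $v_i=gw_i$ for all $i$ with $g$ skew-symmetric, and every pair is $q$-linked. ∎
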